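# STABILITY AND THE PARAMETRIC RATE FOR MODELS WITH A CONCAVE CONDITIONAL LOG-LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naive Bayes classifiers are often trained by maximizing a conditional likelihood whose logarithm is concave in suitable coordinates. Limit theorems do not say how much such training over-fits or how many cases are needed. We obtain finite-sample bounds from concavity and the number $d$ of parameters alone.

First, give independent standard exponential weights to $N$ arbitrary continuous convex losses on a closed convex subset of $\mathbb R^d$, and minimize their sum plus an arbitrarily small ridge term. We prove that the squared Hellinger distances between the law of the minimizer and its $N$ leave-one-out versions add up to at most $6d$.

Second, consider any conditional model whose log-likelihood is finite, continuous and concave on such a set. For $N$ independent cases from any distribution, we construct an estimator whose squared Hellinger error is, with probability $1-e^{-t}$, at most a universal constant times the approximation error plus $(d+t)/N$. No exponential family structure, smoothness, identifiability or bound on parameters or attributes is required. The order $d/N$ is optimal for naive Bayes classifiers. This second estimator is randomized, is not the likelihood maximizer, and is not computationally efficient.

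## 1. Introduction

A Bayesian network classifier predicts a class $Y$ from attributes $X$ through a conditional density $p_\theta(y\mid x)$. One can fit $\theta$ by maximizing the product of these densities over the sample. Wijayatunga and Mase [19] call this product the collective conditional likelihood (CCL), and its maximizer the MCCLE. The method is attractive because it needs no model for the attributes.

Wijayatunga and Mase study the naive Bayes MCCLE as the sample size tends to infinity. In their conclusion they raise the issue of over-fitting, and they ask how large a data set must be before its performance carries over to unseen cases. We take up these two questions.

The conditional naive Bayes model is a multinomial logistic regression, and its log-CCL is concave in the regression coefficients (Roos et al. (2005)). Its pointwise asymptotics are therefore classical. Sharp finite-sample results for binary logistic regression are available for Gaussian and other regular attribute distributions (Chardon et al. (2024), Chen and Mazumdar (2026)).

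The distribution-free results in the literature lose a logarithm and use more structure than concavity. The closest is due to Baraud and Chen (2024). They treat responses from a one-parameter exponential family, with regression functions from a VC-subgraph class of dimension $V$. Their squared Hellinger error is of the order of the approximation error plus $V(1+\log_+(N/V))/N$. Bilodeau et al. (2023) give rates in terms of empirical entropy. Qian et al. (2024) obtain excess log-loss of order $d\log N/N$ for binary logistic regression, using predictions from outside the model. Chardon et al. (2026) show that the worst-case logistic log-likelihood ratio itself carries a logarithmic factor.

We use neither VC dimension nor entropy. In Section 2 we prove that every convex M-estimator in $d$ dimensions becomes stable under deletion of a case once it is given exponential weights and an arbitrarily small ridge term (Theorem 1). For every data set and every loss with values in $[0,1]$, the square roots of its mean training error and mean leave-one-out error then differ by at most $\sqrt{6d/N}$. Theorem 2 is an exponential inequality of the same kind. In Section 3 we deduce that every model satisfying Assumption 1 below can be estimated at the squared Hellinger rate $(d+t)/N$, robustly to misspecification (Theorem 3). We know of no earlier distribution-free bound for this whole class, even with logarithmic factors.

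Several ingredients are borrowed. Exponential weights come from the Bayesian bootstrap of Rubin (1981) and the weighted likelihood bootstrap of Newton and Raftery (1994). The density of a perturbed minimizer is computed as in Chaudhuri et al. (2011). Theorems 1 and 2 are analogues, for sums of losses, of the bounds for random convex constraints (Calafiore and Campi (2005)) and for stable compression schemes (Bousquet et al. (2020)). The first and last steps of the estimator in Section 3 are variants of $\rho$-estimation (Baraud et al. (2017)). The plan of generating a list and selecting from it follows Ashtiani et al. (2020).

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,N$, be independent cases with an arbitrary common law $P$. Let $p_\theta(\cdot\mid x)$, $\theta\in\Theta$, be probability densities with respect to a $\sigma$-finite measure $\nu$, measurable in $(x,y)$.

**Assumption 1** (Concavity). $\Theta$ is a nonempty closed convex subset of $\mathbb R^d$, $d\ge1$. For every $(x,y)$ the function $\theta\mapsto\log p_\theta(y\mid x)$ is finite, continuous and concave.

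Consider a naive Bayes network with $a_0\ge2$ classes and attributes taking $a_1,\dots,a_n$ values. Its positive parameters give exactly the conditional densities
$$p_\theta(y\mid x)\propto\exp\Big(\theta_y+\sum_{i=1}^n\theta_{y,i,x_i}\Big).$$
After reference levels are fixed, Assumption 1 holds with $\Theta=\mathbb R^d$ and $d=(a_0-1)\{1+\sum_i(a_i-1)\}$. The network itself has $\sum_i(a_i-1)$ more parameters. Hence the identifiability condition of [19] fails as soon as one attribute has two values, which is one reason to measure error on the conditional densities.

Assumption 1 also covers many models that are not exponential families in $\theta$. Examples are probit and complementary log-log regression, linear regression with a known positive log-concave error density, and mixtures of finitely many known positive conditional densities.

We write $h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2\in[0,2]$ and $QG=\int G\,dQ$. The law $P_\theta$ has the attribute distribution of $P$ and conditional density $p_\theta$. The letters $c,C$ denote positive universal constants.

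## 2. Stability of randomly weighted estimators

In this section $\Theta$ is as in Assumption 1 and $\ell_1,\dots,\ell_N:\Theta\to\mathbb R$ are arbitrary continuous convex functions. For $\varepsilon>0$ and $w\in[0,\infty)^N$ put
$$\hat\theta=\hat\theta(w)=\underset{\theta\in\Theta}{\operatorname{argmin}}\Big\{\varepsilon\|\theta\|^2+\sum_{i=1}^Nw_i\ell_i(\theta)\Big\}.\tag{1}$$
The ridge term ensures that the minimizer exists and is unique. The bounds in Theorems 1 and 2 do not depend on $\varepsilon$. The choice $\ell_i(\theta)=-\log p_\theta(Y_i\mid X_i)$ gives a weighted MCCLE.

Call a function of $w$ *elementary* if it is a positive multiple of
$$\prod_iw_i^{b_i}\,\exp\Big(-\Big\|v_0+\sum_iw_iv_i\Big\|^2\Big),$$
where $v_i\in\mathbb R^d$, the $b_i$ are nonnegative integers with $\sum_ib_i\le d$, and $0^0=1$.

For an exponential variable, the mean times the density at zero equals one. The following lemma shows that an elementary factor disturbs this identity very little in total, however many variables there are.

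**Lemma 1.** *Let $F$ be elementary. Let $w$ have density $q$ proportional to $F(w)e^{-\sum_j\lambda_jw_j}$ on the nonnegative orthant, with all $\lambda_j>0$. Let $\bar w_j$ be the mean of $w_j$ and $\rho_j$ its marginal density at zero. Then*
$$0\le\rho_j\bar w_j\le1\quad\text{for all }j,\qquad\sum_j(1-\rho_j\bar w_j)\le2d.$$

*Proof.* Linear images of log-concave densities are log-concave (Prékopa (1973)). Thus $w_j$ has a log-concave density, and so a nondecreasing hazard rate. Its survival function at $u$ is at most $e^{-\rho_ju}$, which gives $\rho_j\bar w_j\le1$.

Put $V=-\log F$. The density $q$ is smooth on the closed orthant and decays exponentially, as do its derivatives. Integrating $\partial_j\{(w_j-\bar w_j)q\}$ gives
$$\rho_j\bar w_j=1-\boldsymbol E\{(w_j-\bar w_j)\partial_jV(w)\}.$$
It therefore suffices to prove that $\boldsymbol E\langle\nabla V(w),w-\bar w\rangle\le2d$.

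We have $V(w)=U(Aw)$, where $U$ is convex and
$$Aw=\Big(\sum_iw_iv_i,\ (w_j)_{j:b_j>0}\Big).$$
The rank $k$ of $A$ is at most $2d$, and we may assume $k\ge1$. On the range of $A$, the vector $T=Aw$ has density $e^{-U+W}$. Here $e^W$ is proportional to the density of the image of independent exponential variables. So $W$ is finite and concave on the relatively open convex image of the open orthant.

Let $\bar T=A\bar w$ and $T_\sigma=\bar T+\sigma(T-\bar T)$ for $0<\sigma<1$. A change of variables gives
$$\boldsymbol E\exp\{U(T)-U(T_\sigma)+W(T_\sigma)-W(T)\}\le\sigma^{-k}.$$
If $a$ is a supergradient of $W$ at $\bar T$, then
$$W(T_\sigma)-W(T)\ge(1-\sigma)\{W(\bar T)-W(T)\}\ge-(1-\sigma)\langle a,T-\bar T\rangle.$$
The last expression has mean zero. By Jensen's inequality,
$$\boldsymbol E\{U(T)-U(T_\sigma)\}\le k\log(1/\sigma).$$
Divide by $1-\sigma$ and let $\sigma\uparrow1$. The difference quotients are integrable and increase to $\langle\nabla V(w),w-\bar w\rangle$. Monotone convergence completes the proof. □

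The next lemma connects elementary functions with (1). Its proof is in Appendix A.

**Lemma 2.** *There are random vectors $\hat\theta_l$ in $\mathbb R^d$, functions of $w$ and of an independent Gaussian vector, such that $\hat\theta_l\to\hat\theta(w)$ pointwise as $l\to\infty$. For each $l$ and every $w\in[0,\infty)^N$, the Lebesgue density of $\hat\theta_l$ given $w$ is a finite sum $\sum_bF_{\theta,b}(w)$. Each $F_{\theta,b}(w)$ is jointly continuous in $(\theta,w)$, and is elementary or identically zero as a function of $w$.*

We can now prove the stability theorem.

**Theorem 1.** *Let $w_1,\dots,w_N$ be independent standard exponential variables. Let $Q$ be the law of $\hat\theta$, and let $Q_j$ be its law when $w_j$ is replaced by zero. Then*
$$\sum_{j=1}^Nh^2(Q,Q_j)\le6d.$$

*Proof.* The Hellinger distance is jointly lower semicontinuous under weak convergence, so it suffices to treat $\hat\theta_l$. Regard $(\theta,b)$ as a random pair with conditional density $F_{\theta,b}(w)$ given $w$. Discarding $b$ can only reduce Hellinger distances, so we compare laws of this pair.

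Given $(\theta,b)$, the weights have the distribution of Lemma 1 with $\lambda_j=1$. This defines random variables $\rho_j$ and $\bar w_j$, with $\boldsymbol E\bar w_j=1$. Moreover, $\rho_j$ is the density of the law of $(\theta,b)$ when $w_j=0$, relative to its original law. By Hölder's inequality,
$$\boldsymbol E(\rho_j\bar w_j)\le\boldsymbol E\{(\rho_j\bar w_j)^{1/3}\}\le(\boldsymbol E\sqrt{\rho_j})^{2/3}(\boldsymbol E\bar w_j)^{1/3}.$$
Since $u^{3/2}\ge1-\frac32(1-u)$, it follows that
$$2-2\boldsymbol E\sqrt{\rho_j}\le3\boldsymbol E(1-\rho_j\bar w_j).$$
The left side is the squared Hellinger distance between the two laws. Sum over $j$ and apply Lemma 1. □

**Corollary 1.** *For any Borel functions $e_j:\Theta\to[0,1]$, let*
$$R_{\rm train}=\frac1N\sum_jQe_j,\qquad R_{\rm loo}=\frac1N\sum_jQ_je_j.$$
*Then $|\sqrt{R_{\rm train}}-\sqrt{R_{\rm loo}}|\le\sqrt{6d/N}$.*

*Proof.* Apply the triangle inequality in $L^2$ to the vectors $(\sqrt{e_j\,dQ})_j$ and $(\sqrt{e_j\,dQ_j})_j$. □

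For example, $e_j(\theta)$ may indicate that $\theta$ misclassifies case $j$. For independent cases with a common law, the same inequality holds between the expectations of the two errors. The expectation of $R_{\rm loo}$ is the error on an unseen case after training on $N-1$ cases.

*Remark 1.* Theorem 1 is sharp within a factor of three. If $\Theta=\mathbb R^d$, $N=d$ and $\ell_j(\theta)=\theta_j$, every $Q_j$ is singular to $Q$, and the sum is $2d$.

To obtain exponential tails we allow some weights to vanish.

**Theorem 2.** *Let $\pi,\alpha\in(0,1)$ and $\beta=\alpha\pi/(1-\pi)$. Let the weights be independent, each equal to zero with probability $1-\pi$ and otherwise standard exponential. For any Borel functions $g_i:\Theta\to\mathbb R$ with $\sup g_i<1/(1+\beta)$,*
$$\boldsymbol E\Bigg[\exp\Big\{\alpha\sum_iw_ig_i(\hat\theta)\Big\}\prod_{i:w_i=0}\Big\{1-\frac{\beta g_i(\hat\theta)}{1-g_i(\hat\theta)}\Big\}\Bigg]\le(1-\alpha)^{-4d}.\tag{2}$$

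*Proof.* First fix numbers $g_j<1/(1+\beta)$. Put $s_0=1-\alpha$, and for $s\in[s_0,1]$ define
$$\lambda_j(s)=s_0+(1-g_j)(s-s_0),\qquad\kappa_j(s)=1-\pi s_0-\frac{\pi(s-s_0)}{1-g_j}.$$
These numbers are positive. Consider the measures
$$\mu_s^g=\bigotimes_{j=1}^N\Big\{\kappa_j(s)\delta_0+\pi s^2e^{-\lambda_j(s)w_j}\mathbf 1_{w_j>0}\,dw_j\Big\}.$$
At $s=s_0$ this is a probability measure $\mu_{s_0}$ which does not depend on $g$. At $s=1$ we have
$$\lambda_j=1-\alpha g_j,\qquad\kappa_j=(1-\pi)\Big(1-\frac{\beta g_j}{1-g_j}\Big).$$
Thus the density of $\mu_1^g$ relative to the law of the weights is the integrand in (2).

We claim that every elementary $F$ satisfies
$$\int F\,d\mu_1^g\le s_0^{-4d}\int F\,d\mu_{s_0}.\tag{3}$$
Split $z(s)=\int F\,d\mu_s^g$ according to the set $I$ of positive weights. Then $z=\sum_Iz_I$, where
$$z_I=(\pi s^2)^{|I|}D_I\prod_{j\notin I}\kappa_j,\qquad D_I=\int_{(0,\infty)^I}F(w_I,0)e^{-\sum_{j\in I}\lambda_jw_j}\,dw_I.$$
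If $D_I=0$, then $D_{I\setminus\{j\}}=0$ as well. If $D_I>0$, Lemma 1 applies to the normalized integrand. Denote its quantities by $\rho_{I,j}$ and $\bar w_{I,j}$. Since $\rho_{I,j}=D_{I\setminus\{j\}}/D_I$, we have
$$\frac{\pi z_{I\setminus\{j\}}}{\kappa_j}=\frac{z_I\rho_{I,j}}{s^2}.$$
Differentiate $z$, and assign to $I$ the term that comes from the factor $\kappa_j$ of $z_{I\setminus\{j\}}$. This gives
$$\begin{aligned}z'(s)&=\sum_{I:D_I>0}z_I\sum_{j\in I}\Big\{\frac2s-(1-g_j)\bar w_{I,j}-\frac{\rho_{I,j}}{s^2(1-g_j)}\Big\}\\&\le\frac2s\sum_{I:D_I>0}z_I\sum_{j\in I}\big(1-\sqrt{\rho_{I,j}\bar w_{I,j}}\big)\le\frac{4d}s\,z(s).\end{aligned}$$
We used the arithmetic-geometric mean inequality and then Lemma 1. Integration proves (3).

Now extend the functions $g_i$ by zero outside $\Theta$. Apply (3) to $F_{\theta,b}$ with $g_j=g_j(\theta)$, sum over $b$ and integrate over $\theta$. The left side becomes the expectation in (2) for $\hat\theta_l$. The right side becomes $s_0^{-4d}$, because $\mu_{s_0}$ does not depend on $\theta$.

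This argument applies to any Borel $g_i$ on $\mathbb R^d$ obeying the stated bound. For continuous $g_i$, Fatou's lemma passes the inequality to $\hat\theta$. A Borel $g_i$ is an almost everywhere limit, under the law of $\hat\theta$, of continuous functions with the same upper bound. A second use of Fatou's lemma finishes the proof. □

Suppose that $\ell_i=\ell(\cdot,Z_i)$ and $g_i=g(\cdot,Z_i)$ for jointly measurable $\ell$ and $g$, and that the weights are independent of the sample. Put
$$G(\theta)=P\Big\{\frac{g(\theta,\cdot)}{1-g(\theta,\cdot)}\Big\},\qquad n_0=\#\{i:w_i=0\}.$$
Cases with zero weight do not affect $\hat\theta$. Integrating them out of (2) gives
$$\boldsymbol E\Big[\exp\Big\{\alpha\sum_iw_ig(\hat\theta,Z_i)\Big\}\{1-\beta G(\hat\theta)\}^{n_0}\Big]\le(1-\alpha)^{-4d}.\tag{4}$$

**Corollary 2.** *Let $\theta^*\in\Theta$, $B>0$ and $\Delta_\theta=\ell(\theta,\cdot)-\ell(\theta^*,\cdot)$. Suppose that $|\Delta_\theta|\le B$ and $P\Delta_\theta^2\le B\,P\Delta_\theta$ for all $\theta$. If $\pi=1/2$ and $\varepsilon\|\theta^*\|^2\le B$, then for every $t>0$, with probability at least $1-2e^{-t}$,*
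$$P\Delta_{\hat\theta}\le128B(3d+t)/N.$$

*Proof.* Use (4) with $\alpha=\beta=1/2$ and $g=-\Delta_\theta/(4B)$. By (1), the exponent is at least $-1/8$. Since $g/(1-g)\le g+2g^2$, we have $G(\theta)\le-P\Delta_\theta/(8B)$. Hence $1-G(\theta)/2\ge\exp\{P\Delta_\theta/(32B)\}$. By Markov's inequality, $n_0P\Delta_{\hat\theta}\le32B(3d+t)$ except with probability $e^{-t}$. Finally, $\boldsymbol P(n_0<N/4)\le e^{-N/8}$, and the assertion is trivial for $t>N/8$. □

Bounded exp-concave losses satisfy the two conditions on $\Delta_\theta$, with $\theta^*$ a risk minimizer (Mehta (2017)). Mehta's bound for empirical risk minimization contains $d\log N$ and assumes Lipschitz losses. Puchkin and Zhivotovskiy (2023) remove the logarithm under an additional geometric condition. Corollary 2 needs neither condition.

## 3. The parametric rate under concavity

In this section Assumption 1 is in force. The difficulty is that log-likelihood ratios are unbounded, so a few cases can dominate the fit. We would like to cap each log-likelihood just above its true value. A pilot estimate locates these values well enough that random caps succeed with probability $e^{-O(d)}$ when the model is correct. We then try many sets of caps and select among the results.

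We shall use two elementary inequalities. If $|H|\le B$ and $h=h(P,Q)$, then
$$PH\le QH+Bh^2+2h\sqrt{QH^2},\qquad PH^2\le2QH^2+2B^2h^2.\tag{5}$$
Both follow by writing $\sqrt{dP}=\sqrt{dQ}+(\sqrt{dP}-\sqrt{dQ})$ and squaring.

Lemmas 3 to 5 concern one block $Z_1,\dots,Z_m$ of the sample. Fix any $\theta^*\in\Theta$ and $t>0$, and put
$$\eta=h^2(P,P_{\theta^*}),\qquad r=d+m\eta+t,\qquad h(\theta)=h(P_\theta,P_{\theta^*}),$$
$$L_i(\theta)=\log p_\theta(Y_i\mid X_i),\qquad f_i(\theta)=L_i(\theta)-L_i(\theta^*).$$
The weights are those of Theorem 2 with $\pi=1/9$. Define
$$\Xi(\theta)=\frac19\sum_{i=1}^mw_i\min\{f_i(\theta),6\}+\frac{n_0\,h(\theta)^2}{160}.$$

**Lemma 3.** *Let $\xi_i$ be independent and identically distributed, and independent of the cases and weights. Let $\hat\theta$ be given by (1) for any jointly measurable losses $\ell_i=\ell(\cdot,Z_i,\xi_i)$ that are continuous and convex in $\theta$. Then*
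$$\boldsymbol Ee^{\Xi(\hat\theta)}\le e^{9d+4m\eta}.$$

*Proof.* Let $f=\log(p_\theta/p_{\theta^*})$. Apply (4) to the pairs $(Z_i,\xi_i)$, with $\alpha=8/9$, $\beta=1/9$ and $g=\min(f,6)/8$. Then $G(\theta)=P\Gamma(f)$, where
$$\Gamma(u)=\frac{\min(u,6)}{8-\min(u,6)}\in(-1,3].$$
We have
$$\Gamma(u)\le\tfrac14(e^{u/2}-1),\qquad|\Gamma(u)|\le|e^{u/2}-1|.\tag{6}$$
For $u\le0$ these follow from $v/(1+v)\le1-e^{-v}\le2v/(2+v)$ with $v=-u/2$. For $0\le u\le6$ they follow from three terms of the exponential series, since
$$(8-u)\Big(\frac12+\frac u8+\frac{u^2}{48}\Big)=4+\frac{u(6-u)(4+u)}{48}\ge4.$$
For $u>6$ they follow by monotonicity.

By (6), $P_{\theta^*}\Gamma(f)\le-h(\theta)^2/8$ and $P_{\theta^*}\Gamma(f)^2\le h(\theta)^2$. Hence (5) gives
$$G(\theta)\le-h(\theta)^2/8+3\eta+2\sqrt\eta\,h(\theta)\le-h(\theta)^2/16+19\eta.$$
For $-1\le G\le3$ we have $\log(1-G/9)\ge-G/10-G_+/15$. Therefore
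$$\log\{1-G(\theta)/9\}\ge h(\theta)^2/160-4\eta.$$
Insert this in (4), and use $n_0\le m$ and $9^4<e^9$. □

We next define the pilot. For a single weight $w$, let
$$\varphi(u)=\log\boldsymbol Ee^{wv}=\log\Big\{1+\frac v{9(1-v)}\Big\},\qquad v=\frac{\min(u,6)}9.$$
This function is bounded, Lipschitz and nondecreasing, and $\varphi(u)=u/81+O(u^2)$ near zero. Furthermore,
$$\varphi(u)+\varphi(-u)\ge c\min(u^2,1).\tag{7}$$
Indeed, the exponential of the left side equals $1+17v^2/\{81(1-v^2)\}$ for $|u|\le6$, and it is at least $88/81$ otherwise.

Put
$$S(\theta)=\sup_{\theta'\in\Theta}\sum_{i=1}^m\varphi\big(L_i(\theta')-L_i(\theta)\big).$$
This is continuous in $\theta$, and the supremum may be taken over a countable dense set. The *pilot* $\theta^\circ$ is the first member of a fixed dense sequence in $\Theta$ for which $S(\theta^\circ)\le\inf S+1$. Write $u_i=f_i(\theta^\circ)$.

**Lemma 4.** *With probability at least $1-e^{-t}$,*
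$$\sum_i\min(u_i^2,1)\le Cr,\qquad\sum_i\varphi(-u_i)\le Cr.\tag{8}$$

*Proof.* Use Lemma 3 with $\ell_i=-\min(f_i,6)$. By (1), for every $\theta$,
$$9\,\Xi(\hat\theta)\ge\sum_iw_i\min\{f_i(\theta),6\}-\varepsilon\|\theta\|^2.$$
Average $e^{\Xi(\hat\theta)}$ over the weights, and then take the supremum over $\theta$. This shows that
$$\boldsymbol E\exp\sup_\theta\Big\{\sum_i\varphi(f_i(\theta))-\varepsilon\|\theta\|^2/9\Big\}\le e^{9d+4m\eta}.$$
Letting $\varepsilon\downarrow0$ gives the same bound for $\boldsymbol Ee^{S(\theta^*)}$. So $S(\theta^*)\le9r$ with probability at least $1-e^{-t}$. On this event,
$$\sum_i\varphi(-u_i)\le S(\theta^\circ)\le9r+1.$$

Let $\bar\theta=(\theta^\circ+\theta^*)/2$. Concavity gives
$$L_i(\bar\theta)-L_i(\theta^*)\ge u_i/2,\qquad L_i(\bar\theta)-L_i(\theta^\circ)\ge-u_i/2.$$
Consequently $\sum_i\{\varphi(u_i/2)+\varphi(-u_i/2)\}\le S(\theta^*)+S(\theta^\circ)\le18r+1$. Now apply (7). □

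Let $\chi(\xi)=30\xi^2(1-\xi)^2\mathbf 1_{0\le\xi\le1}$. This is a probability density with a Lipschitz square root. To generate a *candidate*, draw fresh weights and independent $\xi_i$ with density $\chi$. Set the caps $c_i=L_i(\theta^\circ)+\xi_i$, and compute
$$\tilde\theta=\underset{\theta\in\Theta}{\operatorname{argmax}}\Big\{\sum_iw_i\min\{L_i(\theta),c_i\}-\varepsilon\|\theta\|^2\Big\}.\tag{9}$$

**Lemma 5.** *Fix $\varepsilon>0$. With probability at least $1-2e^{-t}$ the block has the following property. If $\varepsilon\|\theta^\circ\|^2\le1$, then, conditionally on the block, a candidate satisfies $h(\tilde\theta)^2\le Cr/m$ with probability at least $e^{-Cr}$.*

*Proof.* Define the mark of case $i$ to be $0$ if $w_i=0$, and $(w_i,c_i)$ otherwise. Given the block, both $\tilde\theta$ and $\Xi(\tilde\theta)$ are functions of the marks. Let $M^\circ$ be the conditional law of the marks. Let $M^*$ be their law if the caps were $L_i(\theta^*)+\xi_i$ instead.

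Under $M^*$, the estimator (9) is of the kind covered by Lemma 3. Therefore, with probability at least $1-e^{-t}$ over the block,
$$\log\boldsymbol E_{M^*}e^{\Xi(\tilde\theta)}\le9r.\tag{10}$$
Fix a block satisfying (8), (10) and $\varepsilon\|\theta^\circ\|^2\le1$.

Let $M'$ be the probability measure proportional to $\sqrt{dM^\circ\,dM^*}$. It is a product measure. Put
$$a(u)=\int\sqrt{\chi(\xi)\chi(\xi-u)}\,d\xi.$$
Then $0\le1-a(u)\le C\min(u^2,1)$, and $a(u)=0$ for $|u|\ge1$. The normalizing constant of the $i$th factor of $M'$ is $(8+a(u_i))/9$. By (8), the Kullback–Leibler divergences satisfy
$$\mathrm{KL}(M'\|M^\circ)+\mathrm{KL}(M'\|M^*)=-2\sum_i\log\frac{8+a(u_i)}9\le Cr.\tag{11}$$
Jensen's inequality, (10) and (11) now give
$$\boldsymbol E_{M'}\Xi(\tilde\theta)\le\mathrm{KL}(M'\|M^*)+\log\boldsymbol E_{M^*}e^{\Xi(\tilde\theta)}\le Cr.\tag{12}$$

Under $M'$, every case with $w_i>0$ has $L_i(\theta^\circ)\le c_i\le L_i(\theta^*)+1$. Comparing $\tilde\theta$ with $\theta^\circ$ in (9), we obtain
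$$\sum_iw_i\min\{f_i(\tilde\theta),6\}\ge\sum_iw_i\big[\min\{L_i(\tilde\theta),c_i\}-L_i(\theta^*)\big]\ge\sum_iw_iu_i-1.$$
Also,
$$\boldsymbol E_{M'}w_i=M'(w_i>0)=\frac{a(u_i)}{8+a(u_i)}\le\frac19.$$
The function $ua(u)/(8+a(u))+9\varphi(-u)$ is bounded, and it is $O(u^2)$ near zero because its linear terms cancel. Thus (8) yields
$$\boldsymbol E_{M'}\sum_iw_iu_i\ge-9\sum_i\varphi(-u_i)-C\sum_i\min(u_i^2,1)\ge-Cr.$$
Together with (12), this proves $\boldsymbol E_{M'}\{n_0h(\tilde\theta)^2\}\le C_1r$ for a universal $C_1$.

By Markov's inequality, $M'(n_0<m/2)\le2/9$ and $M'(n_0h(\tilde\theta)^2>4C_1r)\le1/4$. So the event $E=\{h(\tilde\theta)^2\le8C_1r/m\}$ has $M'(E)\ge1/2$. Finally,
$$\mathrm{KL}(M'\|M^\circ)\ge M'(E)\log\frac1{M^\circ(E)}-\log2,$$
and (11) gives $M^\circ(E)\ge e^{-Cr}$. □

The last lemma is a standard form of robust selection. We include a proof, using the test statistic of Suresh (2021).

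**Lemma 6.** *Let $\theta_1,\dots,\theta_J\in\Theta$ be fixed. From $m$ independent cases with law $P$ one can select an index $\hat\jmath$ such that, for each fixed $o\le J$ and $t>0$, with probability at least $1-e^{-t}$,*
$$h^2(P,P_{\theta_{\hat\jmath}})\le C\Big\{h^2(P,P_{\theta_o})+\frac{\log(o+1)+t}m\Big\}.$$

*Proof.* Put
$$\psi_{jl}=\frac{p_{\theta_l}-p_{\theta_j}}{p_{\theta_l}+p_{\theta_j}},\qquad\Psi_{jl}=\sum_i\psi_{jl}(Z_i),\qquad\gamma_j=32\log(j+1).$$
Let $\hat\jmath$ be the first minimizer of $R(j)=\max_l(\Psi_{jl}-\gamma_l)+\gamma_j$.

Write $\delta=h^2(P,P_{\theta_o})$ and $D_l=(P_{\theta_o}+P_{\theta_l})\psi_{ol}^2$. Then
$$D_l\ge h^2(P_{\theta_o},P_{\theta_l}),\qquad P_{\theta_o}\psi_{ol}=-D_l/2,\qquad P_{\theta_o}\psi_{ol}^2\le D_l.$$
By (5), $P\psi_{ol}\le5\delta-D_l/4$ and $P\psi_{ol}^2\le2D_l+2\delta$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
$$Pe^{\psi_{ol}/16}\le\exp\{(6\delta-D_l/8)/16\}.$$
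By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
$$\Psi_{ol}\le m(6\delta-D_l/8)+16t+\gamma_l\quad\text{for all }l.$$
Put $K=6m\delta+16t+\gamma_o$. On this event $R(o)\le K$. By antisymmetry of $\Psi$, we also have $R(\hat\jmath)\ge mD_{\hat\jmath}/8-K$. Hence $D_{\hat\jmath}\le16K/m$, and the triangle inequality finishes the proof. □

We can now assemble the estimator.

**Theorem 3.** *Under Assumption 1 there is a randomized estimator $\hat\theta_N\in\Theta$, constructed from the model and the sample alone, with the following property. For every law $P$ and every $t>0$, with probability at least $1-e^{-t}$,*
$$h^2(P,P_{\hat\theta_N})\le C\Big\{\inf_{\theta\in\Theta}h^2(P,P_\theta)+\frac{d+t}N\Big\},$$
*where $C$ is universal.*

*Proof.* We may assume $N\ge3$. Form three disjoint blocks of $m=\lfloor N/3\rfloor$ cases and proceed as follows.

1. Compute the pilots $\theta^\circ_1$ and $\theta^\circ_2$ of the first two blocks.
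2. For $k=1,2$, generate $2^m$ conditionally independent candidates from block $k$, using $\varepsilon_k=1/(1+\|\theta^\circ_{3-k}\|^2)$.
3. Interleave the two lists, and select $\hat\theta_N$ from them by Lemma 6, using the third block.

For the analysis, choose $\theta^*$ with $\eta\le\inf_\theta h^2(P,P_\theta)+1/N$. Each $\varepsilon_k$ is independent of block $k$. Hence both blocks have the property in Lemma 5 with probability at least $1-4e^{-t}$.

A block whose pilot has the smaller norm satisfies $\varepsilon_k\|\theta^\circ_k\|^2\le1$. Each of its candidates therefore satisfies $h(\tilde\theta)^2\le C_2r/m$ with conditional probability at least $e^{-C_2r}$, for a universal $C_2$.

Let $J_0=\lceil e^{(C_2+1)r}\rceil$. If $J_0>2^m$, then $r\ge cm$ and the theorem is trivial. Otherwise, the first $J_0$ candidates of this block all fail with probability at most $\exp(-e^r)\le e^{-t}$. When one succeeds, the combined list has an index $o\le2J_0$ with
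$$h^2(P,P_{\theta_o})\le2\eta+2C_2r/m.$$
Apply Lemma 6 conditionally on the list. It gives $h^2(P,P_{\hat\theta_N})\le Cr/m$, with total failure probability at most $6e^{-t}$. Replacing $t$ by $t+\log6$ only changes the constant. □

**Corollary 3.** *Under Assumption 1, suppose that there are finitely many classes, that $\nu$ is counting measure, and that $P=P_{\theta^*}$ for some $\theta^*\in\Theta$. Let $R^*$ be the Bayes error. With probability at least $1-e^{-t}$, the classifier $\operatorname{argmax}_yp_{\hat\theta_N}(y\mid x)$ has error at most*
$$R^*+C\Big\{\sqrt{\frac{R^*(d+t)}N}+\frac{d+t}N\Big\}.$$

*Proof.* Fix $x$. Let $p$ be the true class distribution and $h_x$ its Hellinger distance from the fitted one. Suppose that the predicted class $\hat y$ differs from a Bayes class $y^*$. Then $\sqrt{p(y^*)}-\sqrt{p(\hat y)}\le\sqrt2\,h_x$ and $p(\hat y)\le1-p(y^*)$. Consequently,
$$p(y^*)-p(\hat y)\le2h_x^2+2\sqrt2\,h_x\sqrt{1-p(y^*)}.$$
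Average over $x$, and use the Cauchy–Schwarz inequality and Theorem 3. □

*Remark 2.* The order $d/N$ cannot be improved for naive Bayes classifiers. Let $X$ be uniform on a reference vector and the vectors differing from it in one attribute. At these $1+\sum_i(a_i-1)$ points the model allows arbitrary positive class distributions. This is a collection of multinomial models with $d$ free parameters. The usual application of Assouad's lemma gives minimax expected squared Hellinger error at least $c\min(1,d/N)$.

## 4. Conclusion

Concavity gives finite-sample answers to the questions of Wijayatunga and Mase on over-fitting and sample size. With exponential weights, the gap between mean training error and mean leave-one-out error is controlled by $d/N$ on every data set. For a correct conditional model satisfying Assumption 1, a sample of order $(d+\log(1/\delta))/\gamma$ suffices for squared Hellinger error $\gamma$ with confidence $1-\delta$. For naive Bayes classifiers this holds however dependent the attributes are, and however close the class probabilities come to zero or one.

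The results have three limitations. They do not assert that the unweighted MCCLE attains the rate of Theorem 3. That theorem concerns Hellinger error and does not bound Kullback–Leibler risk. Finally, although the estimators of Section 2 solve a single convex program, the estimator of Theorem 3 uses a nonconvex pilot and an exponentially long list. We do not know whether its rate can be reached in polynomial time for all correctly specified models satisfying Assumption 1.

## Appendix A

Here we prove Lemma 2. Put $\ell_0=0$ on $\Theta$ and $w_0=1$. For $0\le i\le N$ and $\theta\in\mathbb R^d$, define
$$\ell_{i,l}(\theta)=\inf_{u\in\Theta}\{\ell_i(u)+l\|\theta-u\|\}.$$
Each $\ell_i$ has an affine minorant. So for large $l$ these functions are finite, convex and $l$-Lipschitz. As $l\to\infty$ they increase to $\ell_i$ on $\Theta$ and to $+\infty$ outside it. Thus
$$J_l(\theta)=\varepsilon\|\theta\|^2+\sum_{i=0}^Nw_i\ell_{i,l}(\theta)$$
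increases to the objective $J$ of (1), extended by $+\infty$ outside $\Theta$.

Convolve each $\ell_{i,l}$ with a smooth probability density supported in the ball of radius $l^{-2}$. This preserves convexity and changes the function by at most $1/l$. Let $\tilde J_l$ be the resulting smooth objective. For a standard Gaussian vector $\zeta$, put
$$\hat\theta_l=\underset{\theta\in\mathbb R^d}{\operatorname{argmin}}\{\tilde J_l(\theta)-\langle\zeta,\theta\rangle/l\}.$$

Fix $w$ and $\zeta$. The objectives have a common coercive lower bound, and their values at $\hat\theta$ converge to $J(\hat\theta)$. Hence the sequence $\hat\theta_l$ is bounded, and $\limsup_lJ_l(\hat\theta_l)\le J(\hat\theta)$. By monotonicity and continuity, every cluster point $\theta'$ satisfies $J_k(\theta')\le J(\hat\theta)$ for all large $k$. Therefore $J(\theta')\le J(\hat\theta)$, and uniqueness gives $\theta'=\hat\theta$. This proves convergence.

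Since $\tilde J_l$ is smooth and strongly convex, its gradient is a diffeomorphism of $\mathbb R^d$. The equation $\nabla\tilde J_l(\hat\theta_l)=\zeta/l$ shows that, given $w$, the density of $\hat\theta_l$ is
$$c_{l,d}\exp\big\{-l^2\|\nabla\tilde J_l(\theta)\|^2/2\big\}\det\nabla^2\tilde J_l(\theta),$$
where $c_{l,d}$ is the Gaussian normalizing constant.

For fixed $\theta$, the gradient is affine in $w$. The Hessian is $H_0+\sum_{i\ge1}w_iH_i$ with all $H_i$ positive semidefinite. Write each $H_i$ as a sum of matrices $vv^T$ and apply the Cauchy–Binet formula. The determinant is then a polynomial in $w$ of degree at most $d$ with nonnegative coefficients. These coefficients are polynomials in the entries of the $H_i$, so they are continuous in $\theta$. Each monomial, multiplied by the Gaussian factor, gives one function $F_{\theta,b}$. □
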